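# A Sharp Limit on Multiplicative Colored Noise for Event-Triggered ADRC and Every Held Input with a Dwell Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how strongly colored noise may multiply the state of an uncertain nonlinear system of order $n$ before control with a dwell time fails. The noise $w_2$ is an Ornstein–Uhlenbeck process of intensity $\rho_2$, and the gain from $x_i$ to the total disturbance may grow like $\ell_iw_2^{2(n+1-i)}$. Let $p_*$ solve $\sum_i\ell_i(4p_*\rho_2)^{n+1-i}=1$. We construct a plant in this class whose moments of order $p>p_*$ blow up in finite time under every piecewise constant input with a positive dwell time. This holds however short the dwell time is, and even if the controller knows the plant, the state and the future of $w_2$. Conversely, for $1\le p<p_*$, the event-triggered active disturbance rejection control (ADRC) of Wu, Deng, Zeng, Zhou and Li, with real observer poles and large gain, keeps its convergence rates in the $p$th moment on the whole class. The best almost sure polynomial growth exponent that can be guaranteed has infimum $1/p_*$. The case $p=p_*$ is left open.

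*Key words:* Random systems; Active disturbance rejection control; Dwell time; Multiplicative colored noise; Moment explosion.

## 1 Introduction

Active disturbance rejection control [2] lumps the unknown part of a plant into a total disturbance, estimates it with an extended state observer (ESO), and cancels the estimate. Convergence of the high-gain ESO was proved in [3]. Event-triggered ESOs were developed in [4] for deterministic plants and in [5] for plants driven by bounded and colored noise.

Wu, Deng, Zeng, Zhou and Li [1] closed the loop for such random plants. They use one event-triggering mechanism (ETM) at the sensor and another at the actuator, and they exclude Zeno behavior by giving each a dwell time. With observer gain $r$, they obtain a mean square state error of order $1/r$. Their Assumption (A1) requires the Lipschitz constant of the total disturbance in the state to be bounded uniformly in the colored noise $w_2$. It therefore excludes a randomly varying stiffness or damping, even a single term $w_2x_i$. We ask how far this restriction can be relaxed, and whether another controller could relax it further.

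Multiplicative noise is known to limit feedback in discrete time [6,7], to constrain the sampling rate of Itô systems [8], and to generate heavy tails [10,11]. The closest impossibility result we know is due to Xue and Guo [9]. They exhibit a plant with superlinear drift and Brownian noise that sampled-data feedback cannot stabilize at any sampling rate. Our plants instead grow linearly in the state, and our update times are arbitrary stopping times separated by a dwell time.

For the uncontrolled equation $\dot x=\ell w_2^2x$, the critical moment and its explosion time follow from classical formulas for quadratic Gaussian functionals [12,13]. The constant $1/(4\rho_2)$ below comes from there. Our results concern what feedback can and cannot do about it.

The contributions are the following.

a) We prove a lower bound for all held inputs with a dwell time. The critical moment order and the bound on the explosion time do not depend on the dwell time.

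b) We show that the controller of [1], which uses only the output and does not know the total disturbance, reaches every order below the critical one when its observer poles are real. In mean square the dividing line is
$$\sum_{i=1}^n\ell_i(8\rho_2)^{n+1-i}=1 .$$

c) We show that the dwell time causes the obstruction. With full information and only a finite mean update rate, the same plant can be kept bounded.

Section 2 formulates the problem. Section 3 states the results and Section 4 proves them. Section 5 gives an example and Section 6 concludes.

## 2 Problem formulation and preliminaries

We write $\|\cdot\|$ for Euclidean and induced norms, $\bar x_i=(x_1,\dots,x_i)$, and $b=(0,\dots,0,1)^\top\in\mathbb R^n$. The standard basis of $\mathbb R^{n+1}$ is $e_1,\dots,e_{n+1}$. The pair $(B_1,B_2)$ is a two-dimensional standard Brownian motion for a filtration $\{\mathcal F_t\}$. Initial values are deterministic.

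For $n\ge1$, consider the system of [1]:
$$\dot x_i=x_{i+1}+g_i(\bar x_i)\ \ (i<n),\qquad \dot x_n=f(t,x,w_1,w_2)+g_n(x)+u,\qquad y=x_1. \tag{1}$$
The $g_i$ are known and $f$ is unknown. The bounded noise is $w_1(t)=\psi(t,B_1(t))$, and the colored noise solves
$$dw_2=-\rho_1w_2\,dt+\sigma\,dB_2,\qquad \sigma=\rho_1\sqrt{2\rho_2},\qquad \rho_1,\rho_2>0. \tag{2}$$
The total disturbance is $F(t)=x_{n+1}(t)=f(t,x(t),w_1(t),w_2(t))$. Put $\beta=\rho_1^2/(2\sigma^2)=1/(4\rho_2)$.

Let $\{\mathcal G_t\}$ be the usual augmentation of the filtration generated by $\mathcal F_t$ and the *entire* path of $B_2$. Then $B_1$ is still a Brownian motion for $\{\mathcal G_t\}$.

**Definition 2.1.** A *held input with dwell time* $\upsilon>0$ has the form $u(t)=u_l$ on $[s_l,s_{l+1})$. Here the $s_l$ are $\{\mathcal G_t\}$-stopping times, possibly infinite, with $s_1=0$ and $s_{l+1}\ge s_l+\upsilon$. Each $u_l$ is real and $\mathcal G_{s_l}$-measurable.

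No bound on $u_l$ is imposed. The definition covers periodic and periodic event-triggered controllers with a zero-order hold. It also covers self-triggered and event-triggered ones with a dwell time, whether linear, nonlinear or adaptive.

For a nonzero vector $m\in[0,\infty)^n$, let $\Lambda=\Lambda(m)$ be the positive solution of $\sum_im_i\Lambda^{-(n+1-i)}=1$. Set $\nu_i=\nu_i(m)=\sum_{j\le i}m_j\Lambda^{j-i-1}$. Then
$$\nu_0=0,\qquad \nu_n=1,\qquad \nu_{i-1}+m_i=\Lambda\nu_i\quad(1\le i\le n). \tag{3}$$

## 3 Event-triggered ADRC design and main results

We use the design of [1] without modification. Choose $\lambda=(\lambda_1,\dots,\lambda_{n+1})^\top$ so that
$$H=\sum_{i=1}^ne_ie_{i+1}^\top-\lambda e_1^\top$$
is Hurwitz. Choose $c_1,\dots,c_n$ so that $J=A_0+b(c_1,\dots,c_n)$ is Hurwitz, where $A_0$ is the $n\times n$ upper shift matrix. Let $Q_1J+J^\top Q_1=-I$.

On $[t_k,t_{k+1})$ the ESO is
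$$\begin{aligned}
\dot{\hat x}_i&=\hat x_{i+1}+\lambda_ir^i\big(y(t_k)-\hat x_1\big)+g_i(\hat x_1,\dots,\hat x_i)+\mathbf 1_{\{i=n\}}u,\quad i\le n,\\
\dot{\hat x}_{n+1}&=\lambda_{n+1}r^{n+1}\big(y(t_k)-\hat x_1\big).
\end{aligned}\tag{4}$$
The input is
$$u(t)=v(t_l^*)\ \text{ on }[t_l^*,t_{l+1}^*),\qquad v=\sum_{i=1}^n\theta^{n+1-i}c_i\hat x_i-\hat x_{n+1}. \tag{5}$$
Starting from $t_1=t_1^*=0$, the ETMs are
$$\begin{aligned}
t_{k+1}&=\inf\{t\ge t_k+\tau:\ |y(t)-y(t_k)|\ge\kappa_1r^{-n-1/2}\},\\
t^*_{l+1}&=\inf\Big\{t\ge t^*_l+\upsilon:\ \sum_{i=1}^{n+1}|\hat x_i(t)-\hat x_i(t_l^*)|\ge\kappa_2r^{-1/2}\Big\},
\end{aligned}\tag{6}$$
where $\tau=\epsilon_1r^{-(2n+3/2)}$, $\upsilon=\epsilon_2r^{-(2n+5)/3}$, and $\epsilon_j,\kappa_j>0$.

**Assumption (B1).** The function $\psi$ is of class $C^{1,2}$. It is bounded by a constant $\alpha_1$, as are its time derivative and its first two derivatives in the second argument. Each $g_i$ is $L_i$-Lipschitz, with $g_i(0)=0$.

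**Assumption (B2).** The function $f$ is $C^1$. There are $\ell\in[0,\infty)^n$ and $\alpha_0,N>0$ such that, for $|w_1|\le\alpha_1$,
$$|f|\le\alpha_0(1+|w_2|)^N+\sum_{i=1}^n\big(\alpha_0+\ell_iw_2^{2(n+1-i)}\big)|x_i|,$$
$$\|\partial_xf\|+\frac{|\partial_tf|+|\partial_{w_1}f|+|\partial_{w_2}f|}{1+\|x\|}\le\alpha_0(1+|w_2|)^N .$$

Let $\mathcal C(\ell)$ be the class of plants satisfying (B1)–(B2) with the given $\ell$ and some values of the other constants. All plants treated in [1] belong to $\mathcal C(0)$.

Along each noise path the dynamics are globally Lipschitz on bounded time intervals, and the dwell times prevent events from accumulating. Hence the closed loop has a unique global solution.

For $\ell\ne0$, define the *critical order* $p_*=\beta/\Lambda(\ell)$. Equivalently,
$$\sum_{i=1}^n\ell_i(4p_*\rho_2)^{n+1-i}=1. \tag{7}$$
Set $p_*=\infty$ when $\ell=0$. Finally, put
$$\chi(t)=e_{n+1}^\top e^{Ht}e_{n+1},\qquad \bar\chi=\sup_{t\ge0}|\chi(t)|\ge1 .$$

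**Remark 3.1.** If $H$ has real eigenvalues, then $\bar\chi=1$. Indeed, by Cramer's rule the Laplace transform of $\chi$ is $s^{-1}[1-\lambda_{n+1}/\det(sI-H)]$. Thus $\chi$ is the tail function of a sum of independent exponential random variables.

The first lemma bounds the closed loop by a positive system. Its useful feature is that the damping $\mu$ can be arbitrarily large while the leading constant stays close to $\bar\chi$.

**Lemma 3.1.** *Assume (B1)–(B2), $\theta\ge1$ and $\theta>2\lambda_{\max}(Q_1)\sum_iL_i$. There is $\gamma>0$ with the following property. For any $\varepsilon\in(0,1)$ and $\mu\ge1$ there is a deterministic $r_0$ such that, for $r\ge r_0$, every path of (1), (4)–(6) satisfies*
$$|x_i(t)|\le(\bar\chi+\varepsilon)\xi_i(t)+\varepsilon\xi_0(t)+1,\qquad t\ge0,\quad 1\le i\le n, \tag{8}$$
*where*
$$\dot\xi_0=-\gamma\xi_0+\xi_1,\qquad \dot\xi_i=-\mu\xi_i+\xi_{i+1}\ \ (1\le i\le n),\qquad \xi_{n+1}=|F| .$$
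*Here $\xi_i(0)=0$ for $1\le i\le n$, and $\xi_0(0)\ge0$ is a constant depending on $r$, $\varepsilon$ and the initial values. The numbers $\gamma$ and $r_0$ do not depend on $f$ or on the initial values.*

**Theorem 3.1.** *Under the hypotheses of Lemma 3.1, let $p>0$ satisfy*
$$\bar\chi\sum_{i=1}^n\ell_i(4p\rho_2)^{n+1-i}<1. \tag{9}$$
*When $H$ has real eigenvalues, this means $p<p_*$. There are $r_*$ and $M$ such that the following hold for all $r\ge r_*$ and all initial values.*

*(i) We have*
$$\limsup_{t\to\infty}\mathbb E\|x(t)\|^p\le M,\qquad \limsup_{t\to\infty}\frac{\log\|x(t)\|}{\log t}\le\frac1p\quad\text{a.s.}$$

*(ii) If $p\ge1$, then for $1\le i\le n+1$,*
$$\limsup_{t\to\infty}\mathbb E|x_i(t)-\hat x_i(t)|^p\le\frac{M}{r^{p(2n+3-2i)/2}},\qquad \limsup_{t\to\infty}\mathbb E\|x(t)\|^p\le\frac M{r^{p/2}} .$$

*The constants $r_*$ and $M$ depend only on $p$, the design parameters other than $r$, and the constants in (2), (B1) and (B2).*

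For the lower bound, fix $\ell\ne0$ and consider the plant
$$g_i=0,\qquad w_1=\sin B_1,\qquad f=\sum_{i=1}^n\big(1+a_i(w_2)\big)x_i+w_1\sqrt{1+\|x\|^2}. \tag{10}$$
The $a_i$ are continuous, satisfy $0\le a_i(w)\le\alpha_0(1+|w|)^N$, and satisfy $a_i(w)\ge\ell_iw^{2(n+1-i)}$ for all large positive $w$. The choice
$$a_i(w)=\ell_iw^{2(n+1-i)} \tag{11}$$
gives a plant in $\mathcal C(\ell)$.

The next lemma says that, while $w_2$ is large, a held value is unlikely to reduce the state by more than a polynomial factor. Fix $0<\delta<T$ and a positive function $\varphi\in C^1[\delta,T]$. For $s\ge0$ and $W>1$, set
$$I_s=[s+\delta,s+T],\qquad q(t)=W^2\varphi(t-s)^2,\qquad h=W^{-(2N+2n+1)},$$
$$\mathcal E(t',t)=\exp\Big(\Lambda(\ell)\int_{t'}^tq\Big),\qquad \mathcal H(s,W)=\{W\varphi(t-s)\le w_2(t)\le W^2\text{ for all }t\in I_s\}.$$

**Lemma 3.2.** *For the plant (10) there are $W_0$ and $C$, depending only on the plant, $\ell$, $\delta$, $T$ and $\varphi$, such that the following holds for $W\ge W_0$. Fix a path of $w_2$ in $\mathcal H(s,W)$ and a time $S$ with $[S,S+\delta]\subset I_s$. Fix any values of $x(S)$ and $B_1(S)$, and any constant input $u$. With probability at least $1-Ch^{1/4}$ over the later increments of $B_1$,*
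$$\|x(t)\|\ge h^8\,(1+\|x(S)\|)\,\mathcal E(S,t)\qquad\text{for all }t\in[S+\delta,s+T]. \tag{12}$$

**Theorem 3.2.** *Apply to the plant (10) any held input with any dwell time $\upsilon>0$, from any initial values.*

*(i) For $p>p_*$, put*
$$\omega_p=\sqrt{p/p_*-1},\qquad T_p=\frac{\pi-\arctan\omega_p}{\rho_1\omega_p}.$$
*Then $\int_{t'}^{t''}\mathbb E\|x(t)\|^p\,dt=\infty$ whenever $0\le t'<t''$ and $t''>T_p$.*

*(ii) Almost surely, $\displaystyle\limsup_{t\to\infty}\frac{\log\|x(t)\|}{\log t}\ge\frac1{p_*}$.*

Together, the two theorems identify both the critical powers of $w_2$ and the critical constant.

**Corollary 3.1.** *Let $\theta$ be as in Lemma 3.1.*

*(a) If $\sum_i\ell_i(8\rho_2)^{n+1-i}<1$ and $H$ has real eigenvalues, the mean square rates of [1] hold for large $r$ on every plant in $\mathcal C(\ell)$. If this sum exceeds $1$, then $\mathcal C(\ell)$ contains a plant for which every held input with a dwell time gives $\limsup_{t\to\infty}\mathbb E\|x(t)\|^2=\infty$.*

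*(b) Suppose each $w_2^{2(n+1-i)}$ in (B2) is replaced by $|w_2|^{d_i}$, with $0\le d_i<2(n+1-i)$. Then the conclusions of Theorem 3.1 hold for every $\ell$, every $p>0$ and every Hurwitz $H$.*

*(c) Suppose that in (10), for some $i$, $a_i(w)=\epsilon|w|^{d}$ with $\epsilon>0$ and $d>2(n+1-i)$. Then every held input with a dwell time gives $\int_{t'}^{t''}\mathbb E\|x\|^p\,dt=\infty$ for all $p>0$ and all $0\le t'<t''$.*

The dwell time in Theorem 3.2 cannot be weakened to a finite mean update rate.

**Proposition 3.1.** *For the plant (10)–(11), suppose that $f$ is known and that $x,w_1,w_2$ are measured. For each $\varepsilon\in(0,1)$ there is an adapted, piecewise constant input such that $\limsup_{t\to\infty}\|x(t)\|\le C\varepsilon$ a.s. Its expected number of updates in $(0,T]$ is at most $CT/\varepsilon^2$. The constant $C$ is independent of $T$ and $\varepsilon$.*

**Remark 3.2.** Theorem 3.2 establishes a worst-case limit for $\mathcal C(\ell)$; individual plants in the class can behave better. Its proof uses the last term of (10) to prevent exact cancellation by the input. That term is harmless on its own, since (10) with $a_i=0$ lies in $\mathcal C(0)$.

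## 4 Proofs of the main results

In the first two proofs, $C$ denotes deterministic constants independent of $r$, of time and of the initial values.

**Proof of Lemma 3.1.** Fix a sample path.

*Step 1: a linear representation.* Put
$$\eta_i=r^{n-i}(x_i-\hat x_i)\ \ (i\le n),\qquad \eta_{n+1}=-\hat x_{n+1}/r,$$
and $\varsigma(t)=r^n(y(t_k)-y(t))$ on $[t_k,t_{k+1})$. Let $\mathbf k_i=\theta^{n+1-i}c_i$ and $\tilde{\mathbf k}=(r^{1-n}\mathbf k_1,r^{2-n}\mathbf k_2,\dots,\mathbf k_n,0)^\top$. Then $v=\mathbf k^\top x+r\eta_{n+1}-\tilde{\mathbf k}^\top\eta$.

By (B1), the vector $(g_i(\bar x_i))_i$ equals $G_1(t)x$ for a measurable lower triangular matrix $G_1$ whose $i$th row has norm at most $L_i$. Likewise, the terms $r^{n-i}[g_i(\bar x_i)-g_i(\hat x_1,\dots,\hat x_i)]$ form a vector $G_2(t)\eta$ with $\|G_2\|\le C$. With $A=A_0+b\mathbf k^\top+G_1$, the loop reads
$$\begin{aligned}
\dot x&=A(t)x+b\,(F+r\eta_{n+1}-\tilde{\mathbf k}^\top\eta+u-v),\\
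\dot\eta&=(rH+G_2(t))\eta+e_nF-\lambda\varsigma .
\end{aligned}\tag{13}$$

Set $\zeta_1(t)=t_k$ on $[t_k,t_k+\tau)$ and $\zeta_1(t)=t$ elsewhere. Define $\zeta_2$ in the same way from $t_l^*$ and $\upsilon$. By (6),
$$\big|\varsigma(t)-r^n[y(\zeta_1(t))-y(t)]\big|+|u(t)-v(\zeta_2(t))|\le Cr^{-1/2}. \tag{14}$$
Hence $X=(x,\eta)$ satisfies
$$\dot X=\mathcal A(t)X+\sum_{j=1}^2P_j\,[X(\zeta_j(t))-X(t)]+\mathcal BF+d(t). \tag{15}$$
Here $\mathcal B=(b,e_n)$, and $\mathcal AX$ is the right side of (13) with $F$, $u-v$ and $\varsigma$ deleted. Moreover,
$$\|\mathcal A\|\le Cr,\qquad \|P_1\|\le Cr^n,\qquad \|P_2\|\le Cr,\qquad \|d\|\le Cr^{-1/2}.$$
The rows of $P_1$ and $P_2$ corresponding to $x_1,\dots,x_{n-1}$ vanish.

Regard $G_j$ and $\zeta_j$ as given functions of time. Let $\Psi(\cdot,s)$ solve the homogeneous part of (15) for $t\ge s$, with $\Psi(s,s)=I$ and $\Psi(t,s)=0$ for $t<s$. Variation of constants [14] gives
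$$X(t)=\Psi(t,0)X(0)+\int_0^t\Psi(t,s)[\mathcal BF(s)+d(s)]\,ds. \tag{16}$$
Let $K(t,s)\in\mathbb R^n$ be the $x$-part of $\Psi(t,s)\mathcal B$.

*Step 2: the system without delays.* Along $\dot x=A(t)x$, the variables $\varrho_i=\theta^{n-i}x_i$ satisfy, as in [1],
$$\frac d{dt}\varrho^\top Q_1\varrho\le-\Big(\theta-2\lambda_{\max}(Q_1)\sum_iL_i\Big)\|\varrho\|^2 .$$
We can therefore fix $\gamma\in(0,1]$ so that the transition matrix of $A$ is bounded by $Ce^{-2\gamma(t-s)}$. Decreasing $\gamma$ if necessary, those of $rH$ and $rH+G_2$ are bounded by $Ce^{-2\gamma r(t-s)}$ for large $r$.

For $\dot X=\mathcal AX$, use the slow variable $\tilde x=x-b\,e_{n+1}^\top H^{-1}\eta$, as in singular perturbation theory [15]. It satisfies $\|\dot{\tilde x}-A\tilde x\|\le C\|\eta\|$, so
$$\|\tilde x(t)\|\le Ce^{-2\gamma(t-s)}\big(\|\tilde x(s)\|+\|\eta(s)\|/r\big).$$
The transition matrix $\Phi$ of $\mathcal A$ thus obeys $\|\Phi(t,s)\|\le Ce^{-2\gamma(t-s)}$.

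Now take $X(s)=\mathcal B$. Since $H^{-1}e_n=e_{n+1}$, we have $\tilde x(s)=0$. Also,
$$\|\eta(t)-e^{rH(t-s)}e_n\|\le C(t-s)e^{-2\gamma r(t-s)} .$$
Hence the $x$-part of $\Phi(t,s)\mathcal B$ differs from $\chi(r(t-s))b$ by at most $Cr^{-1}e^{-\gamma(t-s)}$.

*Step 3: the delays.* Fix $s$ and write $\partial_t\Psi=\mathcal A\Psi+\mathcal R$. For finite $T>s$, put $[\![Y]\!]=\int_s^Te^{\gamma(t-s)}\|Y(t)\|\,dt$. We have
$$\|\Psi(\zeta_1(t),s)-\Psi(t,s)\|\le\mathbf 1_{\{t\le s+\tau\}}+\int_{\max(s,t-\tau)}^t\|\partial_t\Psi\| ,$$
and the same bound holds for $\zeta_2$ with $\upsilon$ in place of $\tau$. Since $r^n\tau+r\upsilon\le Cr^{-4/3}$,
$$[\![\mathcal R]\!]\le Cr^{-4/3}(1+[\![\partial_t\Psi]\!]),\qquad [\![\partial_t\Psi]\!]\le Cr[\![\Psi]\!]+[\![\mathcal R]\!],\qquad [\![\Psi]\!]\le C(1+[\![\mathcal R]\!]).$$
The last inequality follows from $\Psi(t,s)=\Phi(t,s)+\int_s^t\Phi(t,t')\mathcal R(t')\,dt'$.

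For large $r$, these inequalities give $[\![\mathcal R]\!]\le Cr^{-1/3}$, uniformly in $T$. The same identity then yields
$$\|\Psi(t,s)\|\le Ce^{-\gamma(t-s)},\qquad \|K(t,s)-\chi(r(t-s))b\|\le Cr^{-1/3}e^{-\gamma(t-s)}. \tag{17}$$

*Step 4: comparison of kernels.* Write $\Delta=t-s$. For $i<n$,
$$\partial_tK_i=K_{i+1}+\sum_{j\le i}(G_1)_{ij}K_j,\qquad K_i(s,s)=0 .$$
For $\Delta\le1$, induction on $m$ gives $|K_j|\le C\Delta^m$ for all $j\le n-m$. Starting from $|K_n|\le\bar\chi+Cr^{-1/3}$, downward induction on $i$ then gives
$$|K_i(t,s)|\le(\bar\chi+Cr^{-1/3}+C\Delta)\frac{\Delta^{n-i}}{(n-i)!}.$$
So there is $\Delta_0>0$, independent of $r$, such that for large $r$,
$$|K_i(t,s)|\le(\bar\chi+\varepsilon)\frac{\Delta^{n-i}e^{-\mu\Delta}}{(n-i)!}\qquad(\Delta\le\Delta_0).$$
The fraction is the impulse response from $\xi_{n+1}$ to $\xi_i$.

For $\Delta\ge\Delta_0$, (17) gives $\|K\|\le C(e^{-\gamma r\Delta_0}+r^{-1/3})e^{-\gamma\Delta}$. On this range, the impulse response from $\xi_{n+1}$ to $\xi_0$ is at least
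$$e^{-\gamma\Delta}\int_0^{\Delta_0}\frac{t^{n-1}e^{-\mu t}}{(n-1)!}\,dt .$$
For large $r$, $\|K\|$ is therefore at most $\varepsilon$ times that response.

In (16), the contribution of $d$ is at most $Cr^{-1/2}\le1$. The initial term is covered by taking $\xi_0(0)=C\|X(0)\|/\varepsilon$. This proves (8). ∎

**Proof of Theorem 3.1.** *Step 1: a noise-dependent Lyapunov function.* By (9), choose $m_i>\bar\chi\ell_i$ such that $\Lambda=\Lambda(m)$ satisfies $p\Lambda<\beta$. Let $\nu_i=\nu_i(m)>0$. Write $w=w_2$ and $q=R+w^2$, with $R\ge1$. Until $R,\mu,\varepsilon$ are fixed below, $C$ is independent of them as well.

For large $R$ and small $\varepsilon$, we have $(\bar\chi+\varepsilon)(\ell_i+\alpha_0/R)\le m_i$. Then (B2) and (8) imply
$$|F|\le\sum_{i=1}^nm_iq^{n+1-i}\xi_i+C\varepsilon q^n\xi_0+Cq^{N+n}.$$
Define
$$V_1=\sum_{i=1}^n\nu_iq^{n-i}\xi_i,\qquad V_0=1+q^{n-1}\xi_0,\qquad V=V_0+V_1 .$$
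By (8), $\|x\|\le CV$. Let a prime denote the time derivative with $w$ frozen. By (3),
$$V_1'\le(\Lambda q-\mu)V_1+C\varepsilon qV_0+Cq^{N+n},\qquad V_0'\le-\gamma V_0+\gamma+V_1/\nu_1 .$$
Consequently,
$$V'\le\max\{\Lambda q-\mu+C,\ C\varepsilon q-\gamma\}\,V+Cq^{N+n}. \tag{18}$$

Let $\mathcal L=-\rho_1w\partial_w+\frac12\sigma^2\partial_w^2$ and $\alpha=\rho_1/(2\sigma^2)$. For $\Theta(w)=\Theta_0+e^{\alpha w^2}$,
$$\mathcal L\Theta=(\rho_1/2-\beta w^2)e^{\alpha w^2}.$$
This is bounded above, so we can fix $\Theta_0>0$ with $\mathcal L\Theta/\Theta\le p\gamma/8$. Since $w^2e^{-\alpha w^2}$ is bounded, also $\mathcal L\Theta/\Theta\le C-\beta w^2$. A convex combination of these two bounds provides $\beta_0>0$ with
$$\mathcal L\Theta/\Theta\le\min\{C-\beta w^2,\ p\gamma/4-\beta_0w^2\}. \tag{19}$$

Put $U=\Theta V^p$. We have $|\partial_wV|\le C|w|V/R$, $|\partial_w^2V|\le CV/R$ and $|\partial_w\Theta|\le2\alpha|w|\Theta$. Hence
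$$\mathcal LU\le\big[\mathcal L\Theta/\Theta+C(1+w^2)/R\big]U .$$
By (18) and (19), the Itô drift of $U$ is at most $\max\{E_1,E_2\}U+C\Theta V^{p-1}q^{N+n}$, where
$$\begin{aligned}
E_1&=-(\beta-p\Lambda)w^2+C(1+w^2)/R+p\Lambda R+C-p\mu,\\
E_2&=-\tfrac34p\gamma-\beta_0w^2+C(1+w^2)/R+C\varepsilon(R+w^2).
\end{aligned}$$

Fix $R$ large, then $\mu$ large and $\varepsilon$ small, so that $E_1,E_2\le-p\gamma/2$ for all $w$. Take $r\ge r_0$ from Lemma 3.1. Using $V\ge1$ if $p\le1$, and Young's inequality if $p>1$, the drift of $U$ is at most
$$-\tfrac14p\gamma U+\Gamma,\qquad \Gamma=C\,\Theta\,q^{(N+n)\max(p,1)}. \tag{20}$$

*Step 2: proof of (i).* The variable $w_2(t)$ is Gaussian, with mean $e^{-\rho_1t}w_2(0)$ and variance increasing to $1/(4\alpha)$. Thus $\mathbb E\Gamma(t)$ is bounded, and its limit does not depend on the initial values. Localization and Fatou's lemma in (20) give
$$\sup_t\mathbb EU(t)<\infty,\qquad \limsup_{t\to\infty}\mathbb EU(t)\le C. \tag{21}$$
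Since $\|x\|^p\le CU$, the moment bound follows.

For $\delta>0$, optional stopping gives
$$\mathbb P\Big\{\sup_{[k,k+1]}U\ge k^{1+\delta}\Big\}\le k^{-1-\delta}\Big(\mathbb EU(k)+\int_k^{k+1}\mathbb E\Gamma\Big).$$
These probabilities are summable. The Borel–Cantelli lemma, followed by $\delta\downarrow0$, completes (i).

*Step 3: increments of the total disturbance.* Let $p\ge1$. Apply Steps 1–2 with some $p'>p$ that still satisfies (9). Write $Y=O(\epsilon_r)$ when $\limsup_{t\to\infty}\|Y(t)\|_{L^{p'}}\le C\epsilon_r$.

The weight $\Theta$ dominates every power of $w_2$, so (21) and (B2) give $F=O(1)$. By (16) and (17), $\sup_{[t-1,t]}\|X\|=O(1)$. For fixed $r$, the same estimates bound all the processes below in $L^{p'}$ on finite time intervals. We now obtain, in order:

1. By (14), $u$ and $v$ are $O(r)$. Hence $\dot x=O(r)$.
2. By (14), $\varsigma=O(r^{n+1}\tau+r^{-1/2})=O(r^{-1/2})$.
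3. By (13), $\eta=O(1/r)$ and $\dot\eta=O(1)$. Hence $v=O(1)$ and $\dot v=O(r)$.
4. By (14), $u-v=O(r\upsilon+r^{-1/2})=O(r^{-1/2})$. Hence $\dot x=O(1)$.

For $t-1\le s\le t$, (B2) bounds $|F(t)-F(s)|$ by
$$C(1+|w_2(t)|+|w_2(s)|)^N\Big[\|x(t)-x(s)\|+(1+\|x(t)\|)\Big(t-s+\sum_{j=1}^2|w_j(t)-w_j(s)|\Big)\Big].$$
The noise increments are of order $\sqrt{t-s}$ in every $L^m$ with $m<\infty$. Since $p'>p$, Hölder's inequality gives, for large $t$,
$$\|F(t)-F(s)\|_{L^p}\le C\sqrt{t-s}. \tag{22}$$

*Step 4: proof of (ii).* The vector $z=r\eta+e_{n+1}F$ has entries $z_i=r^{n+1-i}(x_i-\hat x_i)$. From (13) and $r\int_0^1e^{rHs}e_n\,ds=(e^{rH}-I)e_{n+1}$,
$$z(t)=e^{rH}\big[r\eta(t-1)+e_{n+1}F(t)\big]+r\int_{t-1}^te^{rH(t-s)}\big[e_n(F(s)-F(t))+G_2\eta-\lambda\varsigma\big]ds .$$
Step 3 and (22) give $\limsup_t\|z(t)\|_{L^p}\le Cr^{-1/2}$.

Finally, $\dot x=A(t)x+b(z_{n+1}-\tilde{\mathbf k}^\top\eta+u-v)$. The deterministic bound on the transition matrix of $A$ gives $\limsup_t\|x(t)\|_{L^p}\le Cr^{-1/2}$. ∎

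**Proof of Lemma 3.2.** Constants and $o(1)$ terms, as $W\to\infty$, are uniform in $s$, $S$, $x(S)$, $B_1(S)$, $u$ and the path of $w_2$. On $I_s$,
$$\|\dot x-bu\|\le\mathcal M(1+\|x\|),\qquad \mathcal M=CW^{2N},\qquad h\mathcal M\to0. \tag{23}$$
Put $Y=1+\|x(S)\|+h|u|$.

*Step 1: an interval on which the bounded noise is effective.* By Gronwall's inequality, $1+\|x\|\le4Y$ on $[S,S+3h]$. On that interval, therefore,
$$\|x(t)-x(S)-(t-S)ub\|=o(1)Y .$$
Let $y_j=x(S)+jhub$ for $j=1,2$. Since $x(S)=2y_1-y_2$ and $hub=y_2-y_1$, some $j\in\{1,2\}$ satisfies $1+\|y_j\|\ge Y/5$. This $j$ depends only on $x(S)$, $u$ and $h$. For every path of $w_1$ with $|w_1|\le1$, it follows that
$$\sqrt{1+\|x(t)\|^2}\ge Y/10\qquad\text{on }I'=[S+jh,\ S+jh+h^2]. \tag{24}$$

*Step 2: isolating one Gaussian variable.* Let $\vartheta$ be the tent function supported on $I'$ with slopes $\pm1/h$. Then
$$\int\dot\vartheta^2=1,\qquad \max\vartheta=h/2,\qquad \int\vartheta=h^3/4 .$$
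The variable $\mathcal N=\int\dot\vartheta\,dB_1$ is standard normal and independent of $\tilde B=B_1-\mathcal N\vartheta$. Let
$$\Omega_0=\Big\{\min_{I'}|\cos\tilde B|\ge2h^{3/4}\Big\}.$$
Modulo $\pi$, the variable $\tilde B(S+jh)=B_1(S+jh)$ has density at most $Ch^{-1/2}$. Its cosine therefore has modulus below $3h^{3/4}$ with probability at most $Ch^{1/4}$. The oscillation of $\tilde B$ on $I'$ has expectation at most $Ch$. Markov's inequality now gives $\mathbb P(\Omega_0^c)\le Ch^{1/4}$.

Fix $\tilde B$ in $\Omega_0$. For $|z|\le h^{-1/4}$, let $x^z$ be the solution driven by $w_1^z=\sin(\tilde B+z\vartheta)$. For these $z$ and for $t\in I'$, $\cos(\tilde B+z\vartheta)$ has a fixed sign and modulus at least $h^{3/4}$. Any two such values can therefore be labelled $z,z'$ so that, at all times,
$$w_1^z-w_1^{z'}\ge h^{3/4}|z-z'|\,\vartheta\ge0. \tag{25}$$

*Step 3: separation of solutions.* The difference $D=x^z-x^{z'}$ vanishes at $S$ and satisfies
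$$\dot D_i=D_{i+1}\ \ (i<n),\qquad \dot D_n=\sum_{i=1}^n\tilde a_i(t)D_i+(w_1^z-w_1^{z'})\sqrt{1+\|x^{z'}\|^2}.$$
Here $\tilde a_i\ge\ell_iq^{n+1-i}$, because $\partial_{x_i}f\ge a_i(w_2)$ in (10). All coefficients and the forcing are nonnegative, so $D\ge0$ componentwise.

Put $Z(t,x)=\sum_i\nu_i(\ell)q(t)^{n-i}x_i$. Since $|\dot q|\le Cq$, equations (3), (24) and (25) give
$$\frac d{dt}Z(t,D)\ge(\Lambda(\ell)q-C)Z(t,D)+\tfrac1{10}h^{3/4}|z-z'|\,Y\vartheta .$$
Integrate this, using $\mathcal E(S,S+3h)=1+o(1)$. For $S+3h\le t\le s+T$ and large $W$,
$$Z(t,D(t))\ge C^{-1}h^{15/4}|z-z'|\,Y\mathcal E(S,t)\ge h^4|z-z'|\,Y\mathcal E(S,t).$$
For each such $t$, the set of $|z|\le h^{-1/4}$ with $|Z(t,x^z(t))|\le h^6Y\mathcal E(S,t)$ thus has diameter at most $2h^2$. Its standard normal measure is at most $h^2$.

Take a union bound over the at most $T/h$ grid points $t'=S+kh\in I_s$ with $k\ge3$. We also have $\mathbb P\{|\mathcal N|>h^{-1/4}\}\le h^{1/2}$ and $|Z(t,x)|\le\|x\|/h$. Hence, with probability at least $1-Ch^{1/4}$,
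$$\|x(t')\|\ge h^7Y\mathcal E(S,t')\quad\text{at all these grid points.} \tag{26}$$

*Step 4: times between grid points.* Given $t\in[S+\delta,s+T]$, take the grid point $t'\in(t-h,t]$. Applying Gronwall's inequality backward in (23) gives $\|x(t')\|\le2(\|x(t)\|+Y)$. Since $\mathcal E(t',t)\le2$, (26) yields
$$\|x(t)\|\ge Y\big(\tfrac14h^7\mathcal E(S,t)-1\big).$$
Here $\mathcal E(S,t)\ge e^{W^2/C}$, whereas $h$ is a fixed negative power of $W$. This proves (12) for large $W$. ∎

**Proof of Theorem 3.2.** Fix $p>p_*$. Write $\omega=\omega_p$ and $\Lambda=\Lambda(\ell)=\beta/p_*$.

*Step 1: choice of an excursion.* Take $T\in(T_p,\pi/(\rho_1\omega))$. Let $\varphi_0(t)=\sin(\rho_1\omega t)$, which is positive on $(0,T]$. Integration by parts and the identity $\beta(1+\omega^2)=p\Lambda$ give
$$\mathcal I:=\frac1{2\sigma^2}\int_0^T(\dot\varphi_0+\rho_1\varphi_0)^2=p\Lambda\int_0^T\varphi_0^2+\frac{\varphi_0(T)\,[\dot\varphi_0(T)+\rho_1\varphi_0(T)]}{2\sigma^2}.$$
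The bracket equals $\rho_1\sqrt{1+\omega^2}\,\sin(\rho_1\omega T+\arctan\omega)$, which is negative.

For every sufficiently small $\delta<\min\{\upsilon/2,T/4,1\}$, we can therefore put $\varphi=(1-\delta)\varphi_0$ and choose $\mathcal I_1$ and $a$ with
$$\mathcal I<\mathcal I_1<pa<p\Lambda\int_{2\delta}^{T-2\delta}\varphi^2. \tag{27}$$

*Step 2: probability of the excursion.* Condition on $\mathcal F_s$, with $|w_2(s)|\le1$, and move the time origin to $s$. Adding the drift $W(\dot\varphi_0+\rho_1\varphi_0)/\sigma$ to $B_2$ changes $w_2$ into $w_2+W\varphi_0$. By the Cameron–Martin theorem, for any measurable set $\mathcal S$ of paths on $[0,T]$,
$$\mathbb P\{w_2\in\mathcal S\}=\mathbb E\Big[\mathbf 1_{\mathcal S}(w_2+W\varphi_0)\,e^{-W\mathcal N'-W^2\mathcal I}\Big],\qquad \mathcal N'=\frac1\sigma\int_0^T(\dot\varphi_0+\rho_1\varphi_0)\,dB_2 .$$
Choose $C$ so that $\{\sup_{[0,T]}|w_2|\le C,\ \mathcal N'\le C\}$ has probability at least $1/2$ for every starting point in $[-1,1]$. On this event, $W\varphi\le w_2+W\varphi_0\le W^2$ on $[\delta,T]$ for large $W$. Thus, for large $W$ and uniformly in $s$,
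$$\mathbb P(\mathcal H(s,W)\mid\mathcal F_s)\ge e^{-\mathcal I_1W^2}\,\mathbf 1_{\{|w_2(s)|\le1\}}. \tag{28}$$

*Step 3: growth during the excursion.* The event $\mathcal H(s,W)$ belongs to $\mathcal G_0$; we work on this event. Let $S_0=s+\delta$, and let $S_1<S_2<\cdots$ be the later update times. At most $m=\lceil T/\upsilon\rceil+2$ of the $S_j$ lie in $I_s$.

At each $S_j\le s+T-\delta$, the state, the held value, $B_1(S_j)$ and the path of $w_2$ are $\mathcal G_{S_j}$-measurable. The later increments of $B_1$ are independent of $\mathcal G_{S_j}$. Lemma 3.2 therefore applies conditionally to the solution that keeps this held value until $s+T$.

That solution agrees with the true one up to $S_{j+1}$. Since (12) holds for all $t$ simultaneously, it does not matter how $S_{j+1}$ is chosen.

With conditional probability at least $1-Cmh^{1/4}$ given $\mathcal G_0$, all these instances of (12) hold. Multiply them, starting at $S_1$ if $S_1<S_0+\delta$ and at $S_0$ otherwise. This gives
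$$\|x(t)\|\ge h^{8m}\,\mathcal E(s+2\delta,t)\qquad\text{for }t\in[s+2\delta,s+T]\setminus\bigcup_l[s_l,s_l+\delta).$$

Updates are at least $2\delta$ apart, so this set contains a subset of $[s+T-2\delta,s+T]$ of measure at least $\delta$. The factor $h^{8m}$ is a fixed power of $W$. By (27), on $\mathcal H(s,W)$ the event
$$\operatorname{meas}\big\{t\in[s+T-2\delta,s+T]:\ \|x(t)\|\ge e^{aW^2}\big\}\ge\delta \tag{29}$$
therefore has conditional probability $1-o(1)$ given $\mathcal G_0$, uniformly in $s$.

*Step 4: proof of (i).* In Step 1, also take $T<t''$ and $2\delta<t''-t'$. Put $s=t''-T>0$. By (28) and (29), for all large $W$,
$$\int_{t'}^{t''}\mathbb E\|x(t)\|^p\,dt\ge\frac\delta2\,\mathbb P\{|w_2(s)|\le1\}\,e^{(pa-\mathcal I_1)W^2}.$$
Letting $W\to\infty$ proves (i).

*Step 5: proof of (ii).* Let $W_k^2=(\log k)/(pa)$ and $\mathcal H_k=\mathcal H(kT,W_k)\in\mathcal F_{(k+1)T}$. By ergodicity of the sampled Ornstein–Uhlenbeck process, the indices $k$ with $|w_2(kT)|\le1$ have positive density almost surely. Since $\mathcal I_1<pa$, (28) gives
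$$\sum_k\mathbb P(\mathcal H_k\mid\mathcal F_{kT})=\infty\quad\text{a.s.}$$
By Lévy's conditional Borel–Cantelli lemma [16, §12.15], infinitely many $\mathcal H_k$ occur almost surely.

Condition on $\mathcal G_0$, which fixes these indices. Along them, (29) shows that
$$\sup_{[kT,(k+1)T]}\|x\|\ge k^{1/p}$$
has conditional probability tending to one. By the reverse Fatou lemma, it occurs infinitely often almost surely. Letting $p\downarrow p_*$ along a sequence proves (ii). ∎

**Proof of Corollary 3.1.** Part (a) is the case $p=2$ of the two theorems, together with Remark 3.1. In (b), enlarging $\alpha_0$ makes (B2) hold with arbitrarily small $\ell$, so (9) can be met. In (c), Theorem 3.2 applies with $\ell_i$ arbitrarily large and the other entries of $\ell$ equal to zero. Then $p_*\to0$, and $T_p\to0$ for each fixed $p$. ∎

**Proof of Proposition 3.1.** Put $Y=f(x,w_1,w_2)-\sum_ic_ix_i$. Starting from $s_1=0$, use
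$$u=-Y(s_l)\ \text{ on }[s_l,s_{l+1}),\qquad s_{l+1}=\inf\{t>s_l:\ |Y(t)-Y(s_l)|\ge\varepsilon\}.$$
Then $\dot x=Jx+b\,(Y(t)-Y(s_l))$. Before any accumulation of updates, $x$ and $\dot x$ are therefore bounded by a deterministic constant.

By Itô's formula, $dY=\Gamma_0\,dt+\Gamma_1\,dB_1+\Gamma_2\,dB_2$ with $|\Gamma_j|\le C(1+|w_2|)^{2n}$. Apply Itô's formula to $(Y-Y(s_l))^2$ on each of the first $m$ holding intervals, stopped at $T$, and sum. If $n_T$ is the number of updates in $(0,T]$, this gives
$$\varepsilon^2\,\mathbb E\min(n_T,m)\le C\,\mathbb E\int_0^T(1+|w_2|)^{4n}\,dt\le CT .$$
Letting $m\to\infty$ excludes accumulation and bounds the update rate. The state bound follows because $J$ is Hurwitz. ∎

## 5 An example

Take $n=2$, $\rho_1=\rho_2=1.5$ and $\lambda=(6,12,8)^\top$, the values used in [1]. All eigenvalues of $H$ equal $-2$, so $\bar\chi=1$. The mean square threshold is $144\ell_1+12\ell_2=1$.

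Consider the plant with random negative damping
$$\dot x_1=x_2,\qquad \dot x_2=x_1+(1+\ell_2w_2^2)x_2+\sin(B_1)\sqrt{1+\|x\|^2}+u .$$
Here $p_*=1/(6\ell_2)$.

For $\ell_2<1/12$, the controller (4)–(6) gives $\limsup_t\mathbb E\|x(t)\|^2\le M/r$ for all large $r$. For $\ell_2>1/12$, no held input with a dwell time keeps the second moment bounded.

For instance, $\ell_2=1/6$ gives $\omega_2=1$ and $T_2=\pi/2$. The quadratic cost is then infinite on every time interval after $\pi/2$, whatever the dwell time. The divergence comes from rare excursions of $w_2$, so a finite simulation need not reveal it.

## 6 Concluding remarks

Colored noise may multiply $x_i$ with any power below $2(n+1-i)$ without changing the convergence rates of the event-triggered ADRC of [1]. Above that power, there are plants on which every held input with a dwell time fails. At that power, equation (7) gives the dividing moment order, and the design of [1] with real observer poles and large enough gain reaches every smaller order.

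Two questions are not settled here. One is the boundary case $p=p_*$. The other is the best constant when the actuator may apply an arbitrary waveform between updates, since Lemma 3.2 uses the zero-order hold.

## References

[1] Z.-H. Wu, F. Deng, P. Zeng, H.-C. Zhou, H. Li. Event-triggered active disturbance rejection control for uncertain random nonlinear systems. arXiv:2303.04296, 2023.

[2] J. Han. From PID to active disturbance rejection control. *IEEE Trans. Ind. Electron.*, 56:900–906, 2009.

[3] B.-Z. Guo, Z.-L. Zhao. On the convergence of an extended state observer for nonlinear systems with uncertainty. *Systems Control Lett.*, 60:420–430, 2011.

[4] Y. Huang, J. Wang, D. Shi, L. Shi. Toward event-triggered extended state observer. *IEEE Trans. Automat. Control*, 63:1842–1849, 2018.

[5] Z.-H. Wu, F. Deng, H.-C. Zhou, Z.-L. Zhao. Linear and nonlinear event-triggered extended state observers for uncertain random systems. *IEEE Trans. Automat. Control*, 69:6199–6206, 2024.

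[6] M. Athans, R. Ku, S. B. Gershwin. The uncertainty threshold principle: some fundamental limitations of optimal decision making under dynamic uncertainty. *IEEE Trans. Automat. Control*, 22:491–495, 1977.

[7] J. Ding, Y. Peres, G. Ranade, A. Zhai. When multiplicative noise stymies control. arXiv:1612.03239, 2016.

[8] C. Cheng, X. Chen. Feedback stabilization for sampled linear systems with control-linear noise. arXiv:2609.30438, 2026.

[9] F. Xue, L. Guo. On limitations of the sampled-data feedback for nonparametric dynamical systems. *J. Syst. Sci. Complex.*, 15:225–250, 2002.

[10] H. Kesten. Random difference equations and renewal theory for products of random matrices. *Acta Math.*, 131:207–248, 1973.

[11] R. S. Smith, B. Bamieh. Stochasticity in feedback loops: great expectations and guaranteed ruin. arXiv:1912.08267, 2019.

[12] R. H. Cameron, W. T. Martin. Evaluation of various Wiener integrals by use of certain Sturm–Liouville differential equations. *Bull. Amer. Math. Soc.*, 51:73–90, 1945.

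[13] W. Bryc, A. Dembo. Large deviations for quadratic functionals of Gaussian processes. *J. Theoret. Probab.*, 10:307–332, 1997.

[14] J. K. Hale, S. M. Verduyn Lunel. *Introduction to Functional Differential Equations*. Springer, 1993.

[15] P. Kokotović, H. K. Khalil, J. O'Reilly. *Singular Perturbation Methods in Control: Analysis and Design*. Academic Press, 1986.

[16] D. Williams. *Probability with Martingales*. Cambridge University Press, 1991.
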